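# Standard Deviation Weights for Variable Selection under Arbitrary Low Rank Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In imaging mass spectrometry (IMS), an ion intensity varies over a tissue section because of both anatomy and noise. The weighted elastic net of Hong and Zhang penalizes each feature by a standard deviation that mixes the two. We show how to separate them when features far outnumber observations. The $n\times p$ data matrix is assumed to be an arbitrary matrix of rank at most $h$ plus independent Gaussian noise, with an arbitrary unknown noise level for each feature. If $n\ge Ch\log p$, then with high probability the weights given by one convex program are within a constant factor of the noise levels for all but $2h$ exceptional features. No incoherence, factor strength or condition number is assumed. Now let a linear response with Gaussian errors of known variance depend on $s$ features, of which $t$ are exceptional. A short sequence of weighted convex fits recovers all coefficient signs from $C(s+h+t^2)\log p$ observations, provided the coefficients exceed the necessary signal level by a factor of order $\sqrt{\log 2s}$. No irrepresentable condition is needed.

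**Key words:** weighted elastic net, variable selection, factor model, heteroscedastic noise, mass spectrometry imaging

**AMS subject classification:** 62J05, 62J07, 62H25, 62P10

## 1. Introduction

Imaging mass spectrometry records a spectrum at every pixel of a tissue section. Each mass-over-charge value gives one feature, and there are usually many more features than pixels. The features are strongly correlated, because many ions follow the same few anatomical patterns. Their noise levels can also differ by orders of magnitude. Both effects make it hard to tell a biomarker from a side feature that only reflects tissue structure.

Hong and Zhang [11] proposed to meet this difficulty with weights. Their weighted elastic net (WEN) multiplies each coefficient in the penalty by the standard deviation of the corresponding intensity in the cancer area. They proved sign recovery for fixed weights that satisfy a weighted irrepresentable condition. This leaves open which standard deviation should be used, and whether any computable choice works for every tissue structure.

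We study these questions when the data are a matrix of rank at most $h$ plus independent Gaussian noise of level $d_j$ in feature $j$. The low rank part is arbitrary, so it may follow any spatial pattern. The natural weight is then $d_j$. The ordinary standard deviation can overestimate it by an arbitrarily large factor, for every feature at once. We use instead the standard deviation left after a penalized regression of each feature on the others, where the penalty uses the same weights. This circular definition has a largest solution, given by one convex program. We prove the following, each with high probability.

1. **Noise levels** (Theorem 4). If $n\ge Ch\log p$, the weights are within a constant factor of the $d_j$ outside an exceptional set $B$ of at most $2h$ features. The size of $B$ is optimal up to the factor 2, and the sample size up to a factor of order $\log p$.
2. **Prediction** (Theorem 7). Suppose that a linear response has $s$ relevant features, with $t$ of them in $B$, and that $n\ge C(s+h+t^2)\log p$. One WEN fit with these weights and a small ridge parameter has in-sample error $O(\sigma^2\{h+(s+t^2)\log p\}/n)$, where $\sigma^2$ is the variance of the Gaussian errors.
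3. **Selection** (Theorem 10). At the same sample size, with $\sigma$ known, a sequence of weighted fits recovers all signs if each nonzero coefficient satisfies $d_j|\beta_j^*|\ge C\sigma\sqrt{\log(2s)\log p/n}$.

The earlier guarantee for unrestricted loadings and noise levels [12] concerns prediction and needs $(s^2+h)\log p$ observations. Our results show that the quadratic cost comes from at most $2h$ features, determined by the design alone. Unless the support contains more than about $\sqrt{s+h}$ of them, the sample size is linear in both the sparsity and the rank.

Section 2 states the model and reviews earlier work. Section 3 constructs the weights and studies their accuracy. Section 4 gives the selection algorithm and proves its guarantee.

## 2. Sparse Regression and Factor Models

We divide all data by $\sqrt n$, so that the Euclidean norm $\|\cdot\|$ of a column is its root mean square. The predictor matrix is

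$$X=[x_1,\dots,x_p]=M+ZD,\qquad \operatorname{rank}M\le h,\qquad D=\operatorname{diag}[d_1,\dots,d_p]. \tag{2.1}$$

Here $p\ge2$, $h\ge1$ and $d_j>0$. The matrix $M=[m_1,\dots,m_p]$ is deterministic, and $Z=[z_1,\dots,z_p]$ has independent $N(0,1/n)$ entries. Neither $M$ nor $D$ is known. Random factors independent of the noise are covered by conditioning. An intercept or a class label can be counted among the $h$ directions.

The response is

$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n/n), \tag{2.2}$$

with $\sigma>0$ and $\epsilon$ independent of $Z$. The support $S$ of $\beta^*$ has at most $s$ elements, where $1\le s\le p$. For $W=\operatorname{diag}[w_1,\dots,w_p]$, the WEN estimator minimizes

$$\tfrac12\|y-X\beta\|^2+\lambda_1\|W\beta\|_1+\tfrac12\lambda_2\|W\beta\|^2. \tag{2.3}$$

Equal weights give the elastic net [24].

Sign recovery by a single fit of this kind rests on an irrepresentable condition [11, 22]. Multi-stage methods replace it by sparse eigenvalue conditions [21]. With the usual normalization, both can fail badly under (2.1). Factor-adjusted selection [9] first estimates the factors, and assumes that they are pervasive and that the noise levels are comparable. Even for $M=0$ and $D=I$, with $s\le p/2$, exact selection requires coefficients of order at least $\sigma\sqrt{\log p/n}$ [16].

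Estimating $D$ is the classical communality problem of factor analysis. Guttman [10] showed that the population residual variance of a feature, given all the others, bounds its noise variance from above and approaches it when there are many features per factor. For $p>n$ the sample version of this residual is typically zero. High-dimensional likelihood theory assumes pervasive factors and comparable noise levels [2]. Heteroscedastic principal component methods assume incoherence, and their bounds involve the largest noise level [19, 23]. Xue and Qu [18] use the diagonal of an estimated precision matrix to reweight a selection penalty.

The closest work is that of Kelner, Koehler, Meka and Rohatgi [12]. For Gaussian rows whose covariance is diagonal plus rank $h$, they compute a rescaling after which the Lasso has prediction error $O(\sigma^2(s^2+h)\log p/n)$, for every support, once $n\ge C(s^2+h)\log p$. They also give evidence that the term $s^2$ is needed by efficient algorithms when $h$ is of order $s$. Their procedure enforces, up to constants, inequality (3.3) below with $\lambda$ of order $1/s$, and they prove that its weights are not too small. We take this inequality from them. Our main new step is a bound in the opposite direction, valid for $\lambda$ as large as a constant multiple of $h^{-1/2}$. For arbitrary designs and uniformly random supports, prediction is possible with a sample size quartic in $s$, up to logarithmic factors [7].

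Throughout,

$$\ell=\sqrt{\log p/n},\qquad \lambda=300\,\ell,\qquad \eta=\lambda\sqrt h,$$

and $C$ denotes a sufficiently large absolute constant. We write $P_F^\perp$ for the projection onto the orthogonal complement of a subspace $F$. For an index set $A$, $P_A^\perp$ refers to the span of $\{x_j:j\in A\}$. All optimization problems used by our procedures, apart from one singular value decomposition, are convex and of size polynomial in $n$ and $p$. We treat them as solved exactly.

## 3. Self-Consistent Weights

For $w\in[0,\infty)^p$, consider the value of a weighted square-root Lasso regression [3] of $x_j$ on the other columns:

$$\Phi_j(w)=\inf_c\Big\{\Big\|x_j-\sum_{i\ne j}c_ix_i\Big\|+\lambda\sum_{i\ne j}w_i|c_i|\Big\}. \tag{3.1}$$

Writing the norm as a maximum over the unit ball and applying the minimax theorem gives

$$\Phi_j(w)=\max\{\langle u,x_j\rangle:\ \|u\|\le1,\ |\langle u,x_i\rangle|\le\lambda w_i\text{ for }i\ne j\}. \tag{3.2}$$

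Call $w$ *admissible* if $w_j\le\Phi_j(w)$ for every $j$. By (3.1), this means that

$$w_j|v_j|\le\|Xv\|+\lambda\sum_{i\ne j}w_i|v_i|\qquad\text{for all }j\text{ and }v\in\mathbb R^p. \tag{3.3}$$

By (3.2), after shrinking the maximizers if necessary, it also means that there are vectors $u_j$ with

$$\|u_j\|\le1,\qquad \langle u_j,x_j\rangle=w_j,\qquad |\langle u_j,x_i\rangle|\le\lambda w_i\quad(i\ne j). \tag{3.4}$$

We define the **weights of $X$** by maximizing $\sum_jw_j$ over $w\ge0$ and $u_1,\dots,u_p$ subject to (3.4). This is a second-order cone program, and it does not involve $h$.

**Lemma 1.** *The optimal $w$ is unique, dominates every admissible vector coordinatewise, and satisfies $w=\Phi(w)$. If $w^A$ denotes the weights of the matrix $X^A=[P_A^\perp x_j]_{j\notin A}$, then $w_j^A\le w_j$ for $j\notin A$.*

**Proof.** The feasible set is nonempty and compact. Since $\Phi$ is nondecreasing, the coordinatewise maximum of two admissible vectors is admissible. A maximizer of $\sum_jw_j$ therefore dominates them all. From $w\le\Phi(w)$ we get $\Phi(w)\le\Phi(\Phi(w))$, so $\Phi(w)$ is admissible and equals $w$.

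For the last claim, take the vectors $u_j$ belonging to $w^A$ and replace them by $P_A^\perp u_j$. Put $w_i^A=0$ and $u_i=0$ for $i\in A$. Then (3.4) holds for $X$. ∎

From now on $w$ denotes these weights. The next lemma is deterministic, and it holds for all subspaces at once. Its second part adapts the trace argument which shows that a matrix close to the identity has large rank [1, 17].

**Lemma 2.** *Let $X$ be any matrix, let $F$ be any subspace of dimension at most $h$, and put $r_j=P_F^\perp x_j$.*

*(i) If all $r_j\ne0$ and $|\langle r_i,r_j\rangle|\le\lambda\|r_i\|\|r_j\|$ for $i\ne j$, then $w_j\ge\|r_j\|$ for every $j$.*

*(ii) For $0\le\rho<1-\lambda\sqrt h$,*

$$\#\{j:\ w_j>0,\ \|r_j\|\le\rho w_j\}\le\frac{h}{1-\rho-\lambda\sqrt h}.$$

**Proof.** For (i), the vectors $u_j=r_j/\|r_j\|$ show that $(\|r_j\|)_j$ is admissible.

For (ii), let $J$ be the set being counted and let $m=|J|$. Form the $n\times m$ matrices $U=[u_j]_{j\in J}$ and $Y=[x_j/w_j]_{j\in J}$. By (3.4), $U^TY=I+E$, where $E$ has zero diagonal and entries bounded by $\lambda$ in absolute value.

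Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the row space of $P_FY$. Its rank is at most $h$, and $Y(I-\Pi)=P_F^\perp Y(I-\Pi)$. The Cauchy–Schwarz inequality for the Frobenius norm gives

$$\operatorname{tr}\big(U^TY(I-\Pi)\big)\le\|U\|_{\rm Fr}\,\|P_F^\perp Y\|_{\rm Fr}\le\sqrt m\cdot\rho\sqrt m .$$

On the other hand, since $\operatorname{tr}E=0$,

$$\operatorname{tr}\big((I+E)(I-\Pi)\big)\ge m-h-\|E\|_{\rm Fr}\|\Pi\|_{\rm Fr}\ge m-h-\lambda m\sqrt h .$$

Comparing the two bounds proves (ii). ∎

We return to model (2.1). Fix a subspace $F$ of dimension $h$ that contains the columns of $M$. Then $r_j=P_F^\perp x_j=d_jP_F^\perp z_j$.

**Lemma 3.** *If $n\ge Ch\log p$, then $\eta\le1/8$ and the following event $\mathcal E$ has probability at least $1-p^{-2}$:*

*(a) $\big|\|r_j\|/d_j-1\big|\le\eta/10$ and $\|z_j\|\le1.1$ for all $j$;*

*(b) $|\langle r_i,r_j\rangle|\le\lambda\|r_i\|\|r_j\|$ for all $i\ne j$;*

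*(c) $\|Dv\|\le8\|Xv\|+72\,\ell\,\|Dv\|_1$ for all $v$;*

*(d) $\|Z\|_{\rm op}\le2+\sqrt{p/n}$.*

**Proof.** Put $m=n-h\ge n/2$. In an orthonormal basis of $F^\perp$, the matrix $G=\sqrt n\,P_F^\perp Z$ is an $m\times p$ standard Gaussian matrix.

A $\chi_m$ variable has mean between $\sqrt{m-1}$ and $\sqrt m$. It deviates from its mean by more than $4\sqrt{\log p}$ with probability at most $2p^{-8}$. Since $4\ell+(h+1)/n\le\eta/10$, this gives the first part of (a). The second follows in the same way.

The directions of the $r_j$ are independent and uniform on a sphere in dimension $m$. Each pair therefore violates (b) with probability at most $2e^{-m\lambda^2/2}$.

For (c) we use Theorem 1 of [14]. For absolute constants $c,c'>0$, with probability at least $1-c'e^{-cm}$,

$$\|Gv\|\ge\tfrac14\sqrt m\,\|v\|-9\sqrt{\log p}\,\|v\|_1\qquad\text{for all }v.$$

Apply this to $Dv$, and use $\|Xv\|\ge\|P_F^\perp Xv\|=\|GDv\|/\sqrt n$.

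Finally, (d) fails with probability at most $e^{-n/2}$, by the standard bound on the largest singular value of a Gaussian matrix. A union bound finishes the proof. ∎

We can now prove the main result of this section.

**Theorem 4.** *Assume (2.1) and $n\ge Ch\log p$. On the event $\mathcal E$:*

*(i) $w_j\ge(1-\eta)d_j$ for every $j$;*

*(ii) for $0<\rho<1-2\eta$, at most $h/(1-\rho-2\eta)$ features satisfy $d_j\le\rho w_j$.*

*In particular, the exceptional set*

$$B=\{j:\ w_j>4d_j\}$$

*has at most $2h$ elements. Moreover, for $4\eta\le\gamma<1$, all but $2h/\gamma$ features satisfy $(1-\gamma)d_j\le w_j\le d_j/(1-\gamma)$.*

**Proof.** Lemma 2(i) and Lemma 3(a), (b) give $w_j\ge\|r_j\|\ge(1-\eta)d_j$. If $d_j\le\rho w_j$, then $\|r_j\|\le(\rho+\eta)w_j$, so Lemma 2(ii) gives (ii). The last two statements follow by taking $\rho=1/4$ and $\rho=1-\gamma$. ∎

Thus the noise levels are estimated with vanishing relative error as soon as $n/(h\log p)\to\infty$, apart from a number of features that does not depend on $p$. The number overestimated by a large factor is at most about $h$. This count cannot be improved.

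**Proposition 5.** *Let $K>1$ and $h\le p$. Suppose that an estimator $\hat w(X)$ satisfies $\min_j\hat w_j\ge1/K$ with probability at least $1-\alpha$ when $M=0$ and $D=I$. Then in some model (2.1), with probability at least $1-\alpha$, it has $\hat w_j>Kd_j$ for at least $h$ features. If $n\le h$, the same holds for all $p$ features.*

**Proof.** Choose $0<\rho<K^{-2}$. For $j\le h$, let $d_j=\rho$ and draw $m_j$ independently from $N(0,(1-\rho^2)I_n/n)$. For $j>h$, let $d_j=1$ and $m_j=0$. Averaged over $M$, the law of $X$ is the same as under $M=0$, $D=I$. So for some fixed $M$, the event $\min_j\hat w_j\ge1/K$ has probability at least $1-\alpha$. On it, $\hat w_j>Kd_j$ for all $j\le h$. If $n\le h$, every matrix has rank at most $h$, and the construction applies to all columns. ∎

Two simple conditions keep a feature out of $B$ on $\mathcal E$.

- Its structural part is moderate, $\|m_j\|\le2d_j$. Then $w_j\le\|x_j\|\le3.1\,d_j$.
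- It has a companion $i\ne j$ with $m_j=c\,m_i$ and $|c|d_i\le2d_j$, as may happen for isotope peaks. Apply (3.3) at both indices to the vector with $v_j=1$, $v_i=-c$ and all other entries zero. This gives $w_j\le\|x_j-cx_i\|/(1-\lambda)\le3.3\,d_j/(1-\lambda)<4d_j$.

The weights also allow the structure itself to be estimated. Let $\hat M$ be such that $\hat MW^{-1}$ is a best rank $h$ approximation of $XW^{-1}$.

**Corollary 6.** *Under the assumptions of Theorem 4, on $\mathcal E$,*

$$\sum_{j\notin B}\frac{\|\hat m_j-m_j\|^2}{d_j^2}\le C\,h\Big(1+\frac pn\Big).$$

**Proof.** Since $d_j\le2w_j$, we have

$$\|(\hat M-M)W^{-1}\|_{\rm op}\le2\|ZDW^{-1}\|_{\rm op}\le4\big(2+\sqrt{p/n}\big).$$

The matrix on the left has rank at most $2h$, and $w_j\le4d_j$ outside $B$. ∎

For $h\le p$, this is the order of the minimax risk over all columns when the noise levels are known [4].

We next insert the weights into the WEN.

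**Theorem 7.** *Assume (2.1), (2.2) and $n\ge C(s+h+t^2)\log p$, and let $X$ satisfy $\mathcal E$. Suppose that $|S\cap B|\le t$. Let $\hat\beta$ minimize (2.3) with $\lambda_1=16\sigma\ell$ and any $\lambda_2\ge0$ such that $\lambda_2\|W\beta^*\|_\infty\le\lambda_1$. Then, with probability at least $1-p^{-2}$ given $X$,*

$$\|X(\hat\beta-\beta^*)\|^2\le C\sigma^2\,\frac{h+(s+t^2)\log p}{n}.$$

**Proof.** Put $v=\hat\beta-\beta^*$, $\delta=Wv$ and $\nu=\sigma\sqrt{h/n}+4\sigma\ell$. With the stated probability, $\|P_F\epsilon\|\le\nu$ and $|\langle\epsilon,r_j\rangle|\le4\sigma\ell\|r_j\|\le\lambda_1w_j/4$ for all $j$. Hence

$$\langle\epsilon,Xv\rangle\le\nu\|Xv\|+\tfrac14\lambda_1\|\delta\|_1 .$$

By the condition on $\lambda_2$, the penalty at $\beta^*$ exceeds the penalty at $\hat\beta$ by at most $2\lambda_1\|\delta_S\|_1-\lambda_1\|\delta_{S^c}\|_1$. The optimality condition for $\hat\beta$ then gives

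$$\|Xv\|^2\le\nu\|Xv\|+3\lambda_1\|\delta_S\|_1-\tfrac34\lambda_1\|\delta\|_1 . \tag{3.5}$$

On $S\cap B$ we use (3.3). On $S\setminus B$ we use $w_j\le4d_j$ and Lemma 3(c), in which $72\ell\|Dv\|_1\le\lambda\|\delta\|_1$. Together these yield

$$\|\delta_S\|_1\le(t+32\sqrt s)\|Xv\|+\lambda(t+4\sqrt s)\|\delta\|_1 .$$

The sample size makes $\lambda(t+4\sqrt s)\le1/4$. Substituting in (3.5) gives $\|Xv\|\le\nu+3\lambda_1(t+32\sqrt s)$. ∎

## 4. Algorithm and Selection Results

One fit need not select exactly, since a relevant feature can be masked by the shrinkage of others. We therefore work in rounds, in the spirit of [21]. Each round projects out the features already found and recomputes the weights.

### 4.1. Selection Algorithm

The algorithm uses three further devices. The first is a weighted ridge term that absorbs the strong structure, as in [6, 8]. We choose its coefficients by a penalized form of the $D$-optimal design problem [13]. The second is a Dantzig selector [5] with extra constraints along the vectors $u_j$, which act like the debiasing directions of [20]. The third is the splitting of a Gaussian response into independent noisier copies (see [15]).

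Let $C_1=2\cdot10^7$. We have not tried to optimize any constant.

**Algorithm**

1. Input $X$, $y$, $\sigma$ and $s$. Set
$$L=2+\lceil\log_4\max(1,\lambda s)\rceil,\qquad \tau=4\sigma\ell\sqrt L,\qquad A=\varnothing .$$
Draw independent $\zeta_1,\dots,\zeta_L\sim N(0,I_n)$, with average $\bar\zeta$. Put $y^{(l)}=y+\sigma\sqrt{L/n}\,(\zeta_l-\bar\zeta)$.

2. **For** $l=1,\dots,L-1$ **do**

   (a) Compute the weights $w^A$ and vectors $u_j$ of $X^A$. Let $\tilde X$ have columns $\tilde x_j=P_A^\perp x_j/w_j^A$, $j\notin A$.

   (b) Maximize $\log\det H-10^4\sum_ja_j$ over $a\ge0$, where $H=I_n+\sum_ja_j\tilde x_j\tilde x_j^T$.

   (c) Let $\hat\theta$ minimize $\|\theta\|_1$ subject to, for all $j\notin A$,
   $$|\langle u_j,P_A^\perp y^{(l)}-\tilde X\theta\rangle|\le\tau,\qquad |\langle H^{-1}\tilde x_j,P_A^\perp y^{(l)}-\tilde X\theta\rangle|\le100\,\tau .$$

   (d) Add to $A$ all $j$ with $|\hat\theta_j|>4C_1\tau$.

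   **End do**

3. Regress $y^{(L)}$ on the columns in $A$ by least squares, obtaining $b$. Let $\omega_j$ be the distance from $x_j$ to the span of the other columns in $A$. Output $\hat\beta_j=b_j$ if $j\in A$ and $\omega_j|b_j|>\tau$, and $\hat\beta_j=0$ otherwise.

If a step is not defined, the algorithm outputs zero. Ties are broken by a fixed rule. The algorithm does not use $h$, $D$ or $t$.

### 4.2. Selection Results

In the next two lemmas we assume that $\mathcal E$ holds, that $n\ge C(s+h+t^2)\log p$ and that $|A|\le2s$.

For any $v$ we have $\|Dv_A\|_1\le\sqrt{2s}\,\|Dv\|$, and $72\ell\sqrt{2s}\le1/2$. Lemma 3(c) therefore gives

$$\|Dv\|\le16\|Xv\|+\tfrac\lambda2\|Dv_{A^c}\|_1 . \tag{4.1}$$

Fix $v_{A^c}$ and choose $v_A$ to minimize $\|Xv\|$. It follows that, for all $v$ indexed by $A^c$,

$$\|Dv\|\le16\|X^Av\|+\tfrac\lambda2\|Dv\|_1 . \tag{4.2}$$

These inequalities hold for all such $A$ simultaneously, so $A$ may depend on the data. Write $q(\theta)^2=\theta^T\tilde X^TH^{-1}\tilde X\theta$.

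**Lemma 8.** *For $j\notin A$ we have $d_j/32\le w_j^A\le w_j$ and $\|H^{-1}\tilde x_j\|\le100$. For all $\theta$ indexed by $A^c$,*

$$\|\theta_{B^c}\|\le73\,q(\theta)+64\lambda\|\theta\|_1 . \tag{4.3}$$

**Proof.** Since $\lambda\le1$, inequality (4.2) implies

$$d_j|v_j|\le32\|X^Av\|+\lambda\sum_{i\ne j}d_i|v_i| .$$

By (3.3), the vector $(d_j/32)$ is admissible for $X^A$. Lemma 1 now gives both bounds on $w^A$.

The objective in step (b) tends to $-\infty$ as $\|a\|\to\infty$, so a maximizer exists. Its optimality conditions are $\tilde x_j^TH^{-1}\tilde x_j\le10^4$, with equality if $a_j>0$. Since $H\succeq I$, we get $\|H^{-1}\tilde x_j\|\le100$. Since $a_j\tilde x_j^TH^{-1}\tilde x_j\le1$, we also get $a_j\le1$.

The subspace $F'=P_A^\perp F$ has dimension at most $h$, and

$$\operatorname{dist}(\tilde x_j,F')\le\|r_j\|/w_j^A\le64 .$$

Split the trace below over $F'$ and its complement. On the first use $I-H^{-1}\preceq I$, and on the second use $I-H^{-1}\preceq H-I$. This gives

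$$10^4\sum_ja_j=\operatorname{tr}(I-H^{-1})\le h+64^2\sum_ja_j .$$

Hence $\sum_ja_j\le h$.

Given $\theta$, put $g=H^{-1}\tilde X\theta$ and $c_j=a_j\langle\tilde x_j,g\rangle$. Then

$$\tilde X(\theta-c)=g,\qquad q(\theta)^2=\|g\|^2+\sum_ja_j\langle\tilde x_j,g\rangle^2 .$$

Consequently $\|g\|\le q(\theta)$, $\|c\|\le q(\theta)$ and $\|c\|_1\le\sqrt h\,q(\theta)$.

Apply (4.2) to $v_j=(\theta_j-c_j)/w_j^A$. For this vector, $X^Av=g$ and $\|Dv\|_1\le32\|\theta-c\|_1$. Outside $B$ we have $|\theta_j-c_j|\le4d_j|v_j|$. Therefore

$$\|\theta_{B^c}\|\le\|c\|+64\|g\|+64\lambda\big(\|\theta\|_1+\|c\|_1\big).$$

As $\lambda\sqrt h\le1/8$, this proves (4.3). ∎

In the coordinates of the current round, the true coefficients are $\theta_j^*=w_j^A\beta_j^*$ for $j\notin A$. They satisfy

$$P_A^\perp y^{(l)}-\tilde X\theta^*=P_A^\perp\epsilon^{(l)},\qquad\text{where }\epsilon^{(l)}=y^{(l)}-X\beta^* .$$

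**Lemma 9.** *Suppose that $|S\cap B|\le t$ and that $\theta^*$ is feasible in step (c). With $k=|S\setminus A|$,*

$$\|\hat\theta-\theta^*\|_1\le C_1k\tau,\qquad \|\hat\theta-\theta^*\|_\infty\le(2+C_1\lambda k)\tau .$$

**Proof.** Let $\delta=\hat\theta-\theta^*$. From $\|\hat\theta\|_1\le\|\theta^*\|_1$ we get $\|\delta\|_1\le2\|\delta_{S\setminus A}\|_1$. Both vectors are feasible. The first family of constraints, together with (3.4) for $X^A$, gives

$$\|\delta\|_\infty\le2\tau+\lambda\|\delta\|_1 . \tag{4.4}$$

The second family gives $q(\delta)^2\le200\,\tau\|\delta\|_1$.

Let $t'\le\min(t,k)$ be the number of exceptional features in $S\setminus A$. Use (4.4) on these and (4.3) on the others:

$$\|\delta\|_1\le2t'\big(2\tau+\lambda\|\delta\|_1\big)+2\sqrt k\,\big(73\,q(\delta)+64\lambda\|\delta\|_1\big).$$

The sample size ensures that $2t'\lambda\le1/4$ and $128\lambda\sqrt k\le1/4$. Thus

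$$\|\delta\|_1\le8k\tau+292\sqrt{200\,k\tau\|\delta\|_1}.$$

An inequality $x\le a+b\sqrt x$ with $a,b\ge0$ implies $x\le2a+b^2$. Hence $\|\delta\|_1\le C_1k\tau$, and (4.4) gives the second bound. ∎

We are ready to prove the selection theorem.

**Theorem 10.** *Assume (2.1) and (2.2), with $\sigma$ and the sparsity bound $s$ known, and let*

$$n\ge C(s+h+t^2)\log p .$$

*Let $X$ satisfy the event $\mathcal E$, which has probability at least $1-p^{-2}$ and on which $|B|\le2h$. Then, for every $\beta^*$ with $|S|\le s$, $|S\cap B|\le t$ and*

$$\min_{j\in S}d_j|\beta_j^*|\ge C\sigma\sqrt{\frac{L\log p}{n}}, \tag{4.5}$$

*the output of the algorithm satisfies*

$$P\big[\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)\mid X\big]\ge1-p^{-2}.$$

*Here $L\le3+\log_4s$, and $L=2$ if $\lambda s\le1$.*

**Proof.** Given $X$, the vectors $\epsilon^{(l)}$ are jointly Gaussian and centered, with

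$$\operatorname{Cov}(\epsilon^{(l)},\epsilon^{(l')})=\frac{\sigma^2}{n}\Big(1+L\,\mathbf 1_{l=l'}-1\Big)I_n .$$

So they are independent $N(0,L\sigma^2I_n/n)$ vectors.

Consider a round $l$ that starts with $|A|\le2s$. The set $A$ and the vectors in step (c) depend only on $X$ and the earlier copies. By Lemma 8 and the choice of $\tau$, each of the at most $2p$ constraints fails at $\theta^*$ with conditional probability at most $2p^{-8}$.

Suppose that none fails, and put $\tau_1=4C_1\tau$. By (4.5) and $w_j^A\ge d_j/32$, we have $|\theta_j^*|\ge2\tau_1$ on $S\setminus A$. A relevant feature that is not added, or an irrelevant feature that is added, therefore has $|\hat\theta_j-\theta_j^*|\ge\tau_1$. By Lemma 9, there are at most $k/4$ such features in total, where $k=|S\setminus A|$. If $\lambda k\le1$, then $\|\hat\theta-\theta^*\|_\infty<\tau_1$, and there are none.

By induction, as long as no constraint has failed, round $l$ starts with $k\le4^{1-l}s$. The total number of irrelevant features added is at most $s/3$, so $|A|\le2s$ throughout. By the choice of $L$, round $L-1$ starts with $\lambda k\le1$. It therefore ends with $A\supseteq S$.

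Applying (4.1) to vectors supported on $A$ shows that these columns are linearly independent and that $\omega_j\ge d_j/16$. Since $A\supseteq S$ and $A$ does not depend on the last copy, $\omega_j(b_j-\beta_j^*)$ is conditionally $N(0,L\sigma^2/n)$ for each $j\in A$. All these variables are at most $\tau$ in absolute value, except with probability $2p^{-7}$. By (4.5), $\omega_j|\beta_j^*|>2\tau$ on $S$. Step 3 thus keeps exactly the features in $S$, with the correct signs.

The total failure probability is at most $4Lp^{-7}\le p^{-2}$, because $L\le p+2$. ∎

The sample size is of order $(s+h)\log p$ whenever $t\le\sqrt{s+h}$. This covers every support if each feature meets one of the two conditions listed after Proposition 5, since $B$ is then empty. For arbitrary $M$ and $D$, a uniformly random support of size $s$, independent of $X$, avoids $B$ with probability at least $1-2sh/p$ on $\mathcal E$. In the worst case, $t\le\min(s,2h)$.

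Two gaps remain. First, condition (4.5) exceeds the necessary signal level by the factor $\sqrt L$. This factor is bounded when $n$ is at least of order $s^2\log p$, and we do not know whether it can be removed in general. Second, the evidence in [12] suggests that efficient methods need some quadratic term when $t$, $s$ and $h$ are comparable, but we prove no computational lower bound. The results here are theoretical, and the algorithm has not been tested on IMS data.
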